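\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Stochastic Mirror Descent\\ with Consensus Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
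\maketitle

\begin{abstract}
Distributed mirror descent can be preconditioned by placing a second mirror map on the Lagrange multipliers of the consensus constraint. The main theorem of Borovykh, Kantas, Parpas and Pavliotis states that the resulting continuous-time dynamics dissipate a Lyapunov function exponentially fast, up to a term caused by the noise. Their argument rests on four lemmas and on a Rayleigh quotient which, as we show, is always zero. In this paper we give a short proof of the same inequality with an explicit positive rate. The optimal multiplier nearest to the current one never changes along a trajectory. As a result, the primal error and the primal gradient of the Augmented Lagrangian together control the whole state, and these are the two quantities that the dynamics dissipate. The proof keeps the original Lyapunov function, arbitrary norms and nonquadratic mirror maps.
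\end{abstract}

\section{Introduction}
A mirror map lets a first-order method work in a geometry suited to its problem. In distributed optimization part of that geometry comes from the network. Consider the model
\begin{equation}\label{eq:problem}
f^\star=\min_{\bx\in\R^{Nd}} f(\bx)=\sum_{i=1}^N f_i(x^i)\quad\text{s.t.}\quad \cL\bx=0,
\end{equation}
in which node $i$ holds $x^i\in\R^d$ and $\cL$ is the Laplacian of the communication graph. Borovykh et al.\ \cite{BKPP} proposed to solve \eqref{eq:problem} by noisy descent--ascent on the Augmented Lagrangian, with one mirror map for $\bx$ and another for the multipliers. Their main theorem \cite[Proposition 3.9]{BKPP} is an exponential bound for these dynamics. The question behind the present paper is: \emph{Can this bound be read off directly from the dynamics, with no spectral analysis of the primal-dual system?} The smallest instance of \eqref{eq:problem} suggests how.

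\begin{example}\label{ex:two}
Take $N=2$, $d=1$, $f(\bx)=\frac12\|\bx\|_2^2$, Euclidean mirror maps and no noise. Let the eigenvalues of $\cL$ be $0$ and $\gamma$. Along the kernel of $\cL$ the primal variable decays and the multiplier stays where it started. Let $u$ and $v$ be their coordinates along the other eigenvector. In these coordinates the Augmented Lagrangian is $L=\frac{1+\gamma}{2}u^2+\gamma uv$, its primal gradient is $p=(1+\gamma)u+\gamma v$, and the dynamics are $\dot u=-p$, $\dot v=\gamma u$. Therefore
\[
\tfrac{d}{dt}\,\tfrac12(u^2+v^2)=-(1+\gamma)u^2,\qquad \tfrac{d}{dt}L=-p^2+\gamma^2u^2 .
\]
Neither $u$ nor $p$ controls the error, because each vanishes on a line. Together they do, since $\gamma v=p-(1+\gamma)u$. A suitably weighted sum of the two functions thus decays exponentially.
\end{example}

The analysis in \cite{BKPP} discards the dissipation in $u$ and seeks to control the error by $p$ alone, through a generalized Rayleigh quotient $\kappa_g$. This quotient vanishes for every problem (Appendix \ref{app:compare}), so the rate printed there is zero and has to be replaced. We follow Example \ref{ex:two} instead. The paper contributes the following.
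\begin{itemize}
\item We prove the inequality of \cite[Proposition 3.9]{BKPP} for the same Lyapunov function, for every weight allowed there and for every initial point (Proposition \ref{prop:main}). The rate is explicit. It is positive under the relative strong convexity that \cite{BKPP} invokes for this purpose, and also under a weaker condition.
\item The proof uses one elementary lemma, one differentiation and one application of It\^o's formula. It needs no regularized Laplacian, interlacing of singular values, mean value representation of $\nabla f$, or lower bound on the Lyapunov function.
\item Separately, we bound the size of the neighborhood to which the noisy dynamics converge (Proposition \ref{prop:noise}). This is not needed for the main result.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c}
Reference & Mirror maps (primal, dual) & Noise & Exponential rate\\ \midrule
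Qu \& Li \cite{QL}, Ozaslan et al.\ \cite{OPJ} & $(\times,\times)$ & $\times$ & global\\
Mateos-N\'u\~nez \& Cort\'es \cite{MC} & $(\times,\times)$ & $\checkmark$ & global\\ \midrule
Sun \& Shahrampour \cite{SS} & $(\checkmark,\times)$ & $\times$ & local\\
Sun et al.\ \cite{SFS} & $(\checkmark,\times)$ & $\times$ & global\\
Borovykh et al.\ \cite{BKPP} & $(\checkmark,\checkmark)$ & $\checkmark$ & requires $\kappa_g>0$\\ \midrule
\textbf{This work} & $(\checkmark,\checkmark)$ & $\checkmark$ & global
\end{tabular}
\caption{Convergence results for primal-dual and integral feedback methods.}\label{tab:work}
\end{table}

\subsection{Previous work}
Table \ref{tab:work} lists the nearest results. In the Euclidean case, Qu and Li \cite{QL} treat constraints of full row rank, using a quadratic Lyapunov function with a cross term and a Schur complement estimate. Persistent noise is covered in \cite{MC}. For related methods with a single mirror map, \cite{SS} obtains a local rate by linearization and \cite{SFS} certifies rates by semidefinite programming.

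Our ingredients have the following precedents. The Lyapunov function and the formula for its derivative come from \cite{BKPP}. Deriving an exponential rate from an error bound is the approach of Liang, Wang and Yin \cite{LWY}. Ozaslan et al.\ \cite{OPJ} use the derivatives of two Lyapunov functions together to control the distance to the optimal multipliers. These two works, both Euclidean and deterministic, are the closest in method to ours. The fact that Euclidean multipliers move only in the range of the constraint matrix is standard; see \cite{AS}, and \cite[Section 4]{BKPP} for a range argument in discrete time. Its Bregman form is familiar from the implicit bias of mirror descent \cite{GLSS}. Our contribution is to combine these ideas into a short and complete proof for two mirror maps with noise. No result from these papers is assumed.

\subsection{Notation}
We put $n=Nd$ and write $\inp{\cdot}{\cdot}$ for the dot product on $\R^n$. Primal vectors are measured in an arbitrary norm $\|\cdot\|$, whose dual is $\|\cdot\|_*$. Multipliers are measured in a second arbitrary norm $\|\cdot\|_\Lambda$. For a differentiable convex function $h$, the convex conjugate is $h^*$ and the Bregman divergence is $D_h(a,b)=h(a)-h(b)-\inp{\nabla h(b)}{a-b}$. The symbol $\Delta$ denotes the Laplace operator.

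\section{The Exact and Preconditioned Dynamics}
Write the Augmented Lagrangian of \eqref{eq:problem} as
\[
L(\bx,\bl)=F(\bx)+\inp{\bl}{\cL\bx},\qquad F(\bx)=f(\bx)+\tfrac12\inp{\bx}{\cL\bx}.
\]
Given mirror maps $\Phi$ and $\Psi$, the EPISMD dynamics of \cite{BKPP} are
\begin{equation}\label{eq:sde}
\begin{aligned}
d\bz_t&=-\big(\nabla F(\bx_t)+\cL\bl_t\big)\,dt+\sigma\,d\mathbf B_t, &\qquad \bx_t&=\nabla\Phi^*(\bz_t),\\
d\bmu_t&=\cL\bx_t\,dt, & \bl_t&=\nabla\Psi^*(\bmu_t),
\end{aligned}
\end{equation}
where $\mathbf B$ is a standard Brownian motion in $\R^n$. In the proofs the initial point is deterministic. A square integrable initial point independent of $\mathbf B$ is handled by conditioning on it. For a function $U$ of $(\bz,\bmu)$ we write $U_t=U(\bz_t,\bmu_t)$, and we denote its derivative along the drift by
\[
\dot U=-\inp{\nabla_{\bz}U}{\nabla F(\bx)+\cL\bl}+\inp{\nabla_{\bmu}U}{\cL\bx}.
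\]

\section{Convergence Analysis of the Preconditioned Dynamics}
We first list the assumptions and then prove the main result. Appendix \ref{app:compare} checks that the setting of \cite{BKPP} is covered.

\subsection{Preliminaries and Assumptions}

\subsubsection{Optimality Conditions and Model Assumptions}
\begin{assumption}\label{ass:f}
The function $f$ is convex and $C^2$, problem \eqref{eq:problem} has a solution $\bx^\star$, and $\|\nabla F(\bx)-\nabla F(\bx')\|_*\le K\|\bx-\bx'\|$ for all $\bx,\bx'$.
\end{assumption}
By optimality $\nabla f(\bx^\star)$ is orthogonal to $\ker\cL$. The set of optimal multipliers,
\[
\Lambda^\star=\{\bnu\in\R^n:\ \nabla f(\bx^\star)+\cL\bnu=0\},
\]
is therefore a translate of $\ker\cL$.

\subsubsection{Network Assumptions}
\begin{assumption}\label{ass:graph}
The matrix $\cL$ is symmetric, positive semidefinite and nonzero.
\end{assumption}
This holds for every connected undirected graph with $N\ge2$. Let $\kappa_N$ and $\gamma$ be the best constants such that, for all $w\in\R^n$,
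\begin{equation}\label{eq:graph}
\inp{w}{\cL w}\le\kappa_N\min\{\|w\|^2,\|w\|_\Lambda^2\},\qquad
\gamma\min_{k\in\ker\cL}\|w-k\|_\Lambda\le\|\cL w\|_* .
\end{equation}
We have $\gamma>0$ because the second inequality compares two norms on $\R^n/\ker\cL$. For Euclidean norms, $\kappa_N$ and $\gamma$ are the largest and the smallest positive eigenvalues of $\cL$.

\subsubsection{Mirror Maps}
\begin{assumption}\label{ass:mirror}
We have $\Phi\in C^3(\R^n)$ and $\Psi\in C^2(\R^n)$. There are positive constants such that, at every point and for all $w\in\R^n$,
\[
\mu_\Phi\|w\|^2\le\inp{w}{\nabla^2\Phi\,w}\le L_\Phi\|w\|^2,\qquad
\mu_\Psi\|w\|_\Lambda^2\le\inp{w}{\nabla^2\Psi\,w}\le L_\Psi\|w\|_\Lambda^2 .
\]
\end{assumption}
By Taylor's formula, $\frac{\mu_\Phi}2\|a-b\|^2\le D_\Phi(a,b)\le\frac{L_\Phi}2\|a-b\|^2$, and likewise for $\Psi$. The maps $\nabla\Phi^*$ and $\nabla\Psi^*$ are the inverses of $\nabla\Phi$ and $\nabla\Psi$, and their Jacobians
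\[
H=\nabla^2\Phi^*(\bz)=\nabla^2\Phi(\bx)^{-1},\qquad G=\nabla^2\Psi^*(\bmu)=\nabla^2\Psi(\bl)^{-1}
\]
are bounded. For $A\succ0$ we have $\inp{q}{A^{-1}q}=\max_w\{2\inp{q}{w}-\inp{w}{Aw}\}$. Inserting $\inp{w}{\nabla^2\Phi\,w}\le L_\Phi\|w\|^2$ and $\nabla^2\Psi\succeq\frac{\mu_\Psi}{\kappa_N}\cL$ in this formula gives, for all $q\in\R^n$,
\begin{equation}\label{eq:HG}
\inp{q}{Hq}\ge\frac{\|q\|_*^2}{L_\Phi},\qquad
\inp{\cL q}{G\cL q}\le\frac{\kappa_N}{\mu_\Psi}\inp{q}{\cL q}.
\end{equation}
Finally, the coefficients of \eqref{eq:sde} are globally Lipschitz. Such an equation has a unique strong solution, whose second moments are bounded on bounded time intervals \cite[Theorem 5.2.9]{KS}.

\subsection{Convergence Analysis}
As in \cite{BKPP}, we select the optimal multiplier nearest to the initial one,
\[
\bl^\star=\argmin_{\bnu\in\Lambda^\star}D_\Psi(\bnu,\bl_0),
\]
and for a weight $c>0$ we use the Lyapunov function $V=c(V_\Phi+V_\Psi)+V_L$, where
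\[
V_\Phi=D_\Phi(\bx^\star,\bx),\qquad V_\Psi=D_\Psi(\bl^\star,\bl),\qquad V_L=L(\bx,\bl)-f^\star .
\]
The quantities of Example \ref{ex:two} become
\[
u=\bx-\bx^\star,\qquad v=\bl-\bl^\star,\qquad p=\nabla_{\bx}L(\bx,\bl).
\]
With $g=\nabla F(\bx)-\nabla F(\bx^\star)$, the optimality conditions give
\begin{equation}\label{eq:p}
\cL\bx=\cL u,\qquad p=g+\cL v .
\end{equation}
Our only lemma bounds each part of $V$ in terms of $u$ and $p$.

\begin{lemma}\label{lem:bound}
Under Assumptions \ref{ass:f}--\ref{ass:mirror}, along every trajectory of \eqref{eq:sde} and at every time, $\bl^\star$ minimizes $D_\Psi(\cdot,\bl_t)$ over $\Lambda^\star$, and
\[
V_\Phi\le\frac{L_\Phi}{2}\|u\|^2,\qquad
V_\Psi\le\frac{L_\Psi}{2\gamma^2}\big(K\|u\|+\|p\|_*\big)^2,\qquad
V_L\le\|u\|\,\|p\|_* .
\]
\end{lemma}
\begin{proof}
For $\bnu\in\Lambda^\star$, the difference
\[
D_\Psi(\bnu,\bl_t)-D_\Psi(\bl^\star,\bl_t)=\Psi(\bnu)-\Psi(\bl^\star)-\inp{\bmu_t}{\bnu-\bl^\star}
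\]
is constant in time, because $d\bmu_t=\cL\bx_t\,dt$ and $\cL(\bnu-\bl^\star)=0$. It is nonnegative at $t=0$, which proves the first claim. Since $\Lambda^\star=\bl^\star+\ker\cL$, it follows from \eqref{eq:graph} and \eqref{eq:p} that
\[
V_\Psi\le\frac{L_\Psi}{2}\min_{\bnu\in\Lambda^\star}\|\bl_t-\bnu\|_\Lambda^2
\le\frac{L_\Psi}{2\gamma^2}\|\cL v\|_*^2=\frac{L_\Psi}{2\gamma^2}\|p-g\|_*^2 ,
\]
and $\|g\|_*\le K\|u\|$. The bound on $V_\Phi$ is Taylor's formula. Lastly, $L(\cdot,\bl)$ is convex and $L(\bx^\star,\bl)=f^\star$ for every $\bl$, so $V_L=L(\bx,\bl)-L(\bx^\star,\bl)\le\inp{p}{u}$.
\end{proof}

We can now prove the main result.

\begin{proposition}[Exponential convergence of \eqref{eq:sde}]\label{prop:main}
Under Assumptions \ref{ass:f}--\ref{ass:mirror}, let $c\ge\kappa_N/\mu_\Psi$ and put $\theta=1-\kappa_N/(c\mu_\Psi)\in[0,1)$. Suppose that $f$ is $m$-strongly convex for some $m>0$, or more generally that
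\begin{equation}\label{eq:m}
\inp{\bx-\bx^\star}{\nabla f(\bx)-\nabla f(\bx^\star)}+\theta\inp{\bx}{\cL\bx}\ge m\|\bx-\bx^\star\|^2\qquad\text{for all }\bx .
\end{equation}
Define
\begin{equation}\label{eq:rate}
r_\star=2\left[\frac{L_\Phi}{m}+\frac{L_\Psi}{\gamma^2}\Big(\frac{K^2}{m}+cL_\Phi\Big)+\sqrt{\frac{L_\Phi}{cm}}\;\right]^{-1}>0 .
\end{equation}
Then for all $0\le r\le r_\star$ and $T\ge0$,
\begin{equation}\label{eq:main}
\E[V_T]\le e^{-rT}\E[V_0]+\frac{\sigma^2}{2}\,\E\left[\int_0^Te^{-r(T-s)}M_s\,ds\right],
\end{equation}
where $M=c\tr H+\inp{\nabla\Delta\Phi^*(\bz)}{p}+\tr\big(H\,\nabla^2_{\bx\bx}L(\bx,\bl)\,H\big)$.
\end{proposition}

\begin{proof}
Let $S=cm\|u\|^2+\|p\|_*^2/L_\Phi$. We show that $\dot V\le-S\le-rV$ along every trajectory.

Since $V_\Phi=\Phi(\bx^\star)+\Phi^*(\bz)-\inp{\bz}{\bx^\star}$, we have $\nabla_{\bz}V_\Phi=u$, and similarly $\nabla_{\bmu}V_\Psi=v$. Hence
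\[
\nabla_{\bz}V=cu+Hp,\qquad \nabla_{\bmu}V=cv+G\cL u .
\]
The drift of \eqref{eq:sde} is $(-p,\cL u)$. Using \eqref{eq:p}, \eqref{eq:HG} and \eqref{eq:m} in turn,
\begin{align*}
\dot V&=-c\inp{u}{g}+\inp{\cL u}{G\cL u}-\inp{p}{Hp}\\
&\le-c\Big(\inp{u}{\nabla f(\bx)-\nabla f(\bx^\star)}+\theta\inp{u}{\cL u}\Big)-\frac{\|p\|_*^2}{L_\Phi}\ \le\ -S .
\end{align*}

Next, the Cauchy--Schwarz and arithmetic--geometric mean inequalities give
\[
\|u\|^2\le\frac{S}{cm},\qquad
\big(K\|u\|+\|p\|_*\big)^2\le\Big(\frac{K^2}{cm}+L_\Phi\Big)S,\qquad
2\|u\|\,\|p\|_*\le\sqrt{\frac{L_\Phi}{cm}}\;S .
\]
Substituting these in Lemma \ref{lem:bound} yields $V\le S/r_\star$, and so $rV\le S$.

The function $V$ is $C^2$ in $\bz$ and $C^1$ in the finite variation component $\bmu$, and $\Delta_{\bz}V=\operatorname{div}_{\bz}(cu+Hp)=M$. It\^o's formula therefore gives
\[
e^{rT}V_T=V_0+\int_0^Te^{rs}(\dot V_s+rV_s)\,ds+\frac{\sigma^2}{2}\int_0^Te^{rs}M_s\,ds+\sigma\int_0^Te^{rs}\inp{(\nabla_{\bz}V)_s}{d\mathbf B_s}.
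\]
The first integral is nonpositive. The gradient of $V$ grows at most linearly, so $V$ and $\dot V$ grow at most quadratically. By the second moment bound, the stochastic integral has mean zero and the terms containing $V$ and $\dot V$ are integrable. The term containing $M$ is then integrable as well. Taking expectations proves \eqref{eq:main}.
\end{proof}

\begin{remark}[$V$ measures the error]
Convexity of $L(\cdot,\bl)$ at $\bx^\star$ gives $V_L\ge\inp{u}{\cL v}\ge-\frac{\kappa_N}{2}(\|u\|^2+\|v\|_\Lambda^2)$. This recovers the lower bound of \cite{BKPP},
\[
2V\ge(c\mu_\Phi-\kappa_N)\|u\|^2+(c\mu_\Psi-\kappa_N)\|v\|_\Lambda^2 .
\]
It serves to interpret \eqref{eq:main} and plays no part in the proof.
\end{remark}

\begin{remark}[Sharpness]
In Example \ref{ex:two} we have $\kappa_N=\gamma$, $m=1$ and $K=1+\gamma$. With $c=\gamma$, formula \eqref{eq:rate} gives $r_\star=2\gamma^2(1+O(\gamma))$ as $\gamma\to0$. On the $(u,v)$ plane, $V=\frac\gamma2(u+v)^2+\frac{1+\gamma}{2}u^2$ is positive definite, and the eigenvalues of the dynamics solve $\zeta^2+(1+\gamma)\zeta+\gamma^2=0$. The slow root is $\zeta=-\gamma^2(1+O(\gamma))$, and $V_t=e^{2\zeta t}V_0$ along its eigenvector. Thus $r_\star$ is asymptotically exact for this example.
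\end{remark}

\subsection{The Effect of Noise}
The term $M$ contains $p$ and third derivatives of $\Phi^*$, so it need not be bounded. To obtain a neighborhood of fixed size we replace $V_L$ by a cross term that is affine in $\bz$, and hence has no It\^o correction. Cross terms of this kind are classical for damped oscillators. They are used in \cite{QL} for Euclidean primal-dual dynamics and in \cite{MPTOD} for nonquadratic kinetic energies.

\begin{proposition}\label{prop:noise}
In the setting of Proposition \ref{prop:main}, let $W=V_\Phi+V_\Psi$. There is $\rho>0$, independent of $\sigma$ and of the initial point, such that
\[
\E[W_T]\le3e^{-\rho T}\,\E[W_0]+\frac{\sigma^2}{\rho}\|\Delta\Phi^*\|_\infty\qquad\text{for all }T\ge0.
\]
\end{proposition}
\begin{proof}
Let $\bz^\star=\nabla\Phi(\bx^\star)$ and $\bmu^\star=\nabla\Psi(\bl^\star)$. The minimality in Lemma \ref{lem:bound} gives $\bmu_t-\bmu^\star\perp\ker\cL$. Along trajectories we thus have $\bmu-\bmu^\star=\cL y$, where $y=\cL^+(\bmu-\bmu^\star)$ and $\cL^+$ is the pseudo-inverse. By \eqref{eq:p}, the function $C=\inp{\bz-\bz^\star}{y}$ satisfies
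\[
\dot C=-\inp{v}{\bmu-\bmu^\star}-\inp{g}{y}+\inp{\bz-\bz^\star}{\cL^+\cL u}.
\]
Here $\inp{v}{\bmu-\bmu^\star}=V_\Psi+D_\Psi(\bl,\bl^\star)\ge V_\Psi$. By Assumptions \ref{ass:f} and \ref{ass:mirror}, the norms of $u$, $g$ and $\bz-\bz^\star$ are at most a constant times $V_\Phi^{1/2}$, and that of $y$ is at most a constant times $V_\Psi^{1/2}$. Young's inequality then gives a constant $b>0$ with
\[
|C|\le bW,\qquad \dot C\le-\tfrac12W+bV_\Phi .
\]
Also $\dot W=-\inp{u}{g}\le-m\|u\|^2\le-(2m/L_\Phi)V_\Phi$. Put $\varepsilon=\min\{\frac12,2m/L_\Phi\}/b$ and $U=W+\varepsilon C$. Then
\[
\tfrac12W\le U\le\tfrac32W,\qquad \dot U\le-\tfrac{\varepsilon}{2}W\le-\tfrac{\varepsilon}{3}U,\qquad \Delta_{\bz}U=\Delta\Phi^*(\bz).
\]
With $\rho=\varepsilon/3$, It\^o's formula applied as before gives $\E[U_T]\le e^{-\rho T}\E[U_0]+\frac{\sigma^2}{2\rho}\|\Delta\Phi^*\|_\infty$. The comparison between $U$ and $W$ completes the proof.
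\end{proof}

\section{Discussion}
The argument does not use the separability of $f$, $\Phi$ or $\Psi$ over the nodes. In particular it applies to the constant graph preconditioners $\Psi(\bl)=\frac12\inp{\bl}{R\bl}$, $R\succ0$, used in \cite{BKPP}.

We have considered only the continuous-time theorem, and not the separate discretization result in \cite[Section 4]{BKPP}. A natural next step is to treat mirror maps that are not smooth, such as the negative entropy on the simplex. Appendix \ref{app:fails} shows that any rate in that setting must depend on the initial point.

\appendix
\section{Auxiliary results}
This appendix compares Proposition \ref{prop:main} with the original statement. It is not used in the proofs above.

\subsection{Relation to the original statement}\label{app:compare}

\paragraph{The rate.} Proposition 3.9 of \cite{BKPP} assumes that
\[
\kappa_g=\inf_{\bx,\ d_x\ne0,\ d_\lambda\ne0}\ \frac{\inp{q}{Hq}}{\|d_x\|^2+\|d_\lambda\|_\Lambda^2},\qquad q=\nabla^2F(\bx)d_x+\cL d_\lambda,
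\]
is positive, and its rate is a multiple of $\kappa_g$. Lemma 3.6 there asserts positivity when $f$ is strongly convex relative to $\Phi$. However, a Laplacian has a nontrivial kernel, and taking $d_\lambda\in\ker\cL$ with $d_x\to0$ shows that $\kappa_g=0$. Restricting $d_\lambda$ to the range of $\cL$ does not help, since for strongly convex $f$ the choice $d_x=-\nabla^2F(\bx)^{-1}\cL d_\lambda$ gives $q=0$.

Read literally, the original conclusion is therefore \eqref{eq:main} with $r=0$. Our proof gives this for merely convex $f$, because \eqref{eq:m} holds with $m=0$ and so $\dot V\le0$. The intended conclusion is \eqref{eq:main} with $r>0$ for relatively strongly convex $f$. This is contained in Proposition \ref{prop:main}, as we now check.

\paragraph{The objective and the weight.} If $f$ is $\mu_f$-strongly convex relative to $\Phi$, then $\nabla^2f\succeq\mu_f\nabla^2\Phi$, and \eqref{eq:m} holds with $m=\mu_f\mu_\Phi$ for every $c\ge\kappa_N/\mu_\Psi$. The original lower bound on $c$ is a maximum of three numbers, one of which is $\kappa_N/\mu_\Psi$, so every weight allowed there is covered. When $c>\kappa_N/\mu_\Psi$ it is enough that $F$ be strongly convex, because the left side of \eqref{eq:m} is at least $\theta\inp{u}{g}$. The original rate also contains the relative smoothness constant $L_f$, for which $\nabla^2f\preceq L_f\nabla^2\Phi$. This gives Assumption \ref{ass:f} with $K=L_fL_\Phi+\kappa_N$.

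\paragraph{The domain.} In \cite{BKPP} the variables lie in a set $\mathcal X=\nabla\Phi^*(\R^d)$, where $\Phi$ is strongly convex and $L_\Phi$-smooth and $\nabla\Phi\circ\nabla\Phi^*$ is the identity. Then $\nabla\Phi^*$ is continuous and $\|z-z'\|_*\le L_\Phi\|\nabla\Phi^*(z)-\nabla\Phi^*(z')\|$. Its range is thus closed, and it is open by invariance of domain. Hence $\mathcal X=\R^d$. The same argument applies to the multipliers, so nothing is lost by working on the whole space. The negative entropy, although mentioned in \cite{BKPP} as an example, is not $L_\Phi$-smooth.

\paragraph{Two points of notation.} The original formula for $M$ contains the vector $\nabla\Delta\Phi^*$, so third derivatives of the mirror map are already required there. That vector is printed as a summand, and its pairing with $p$ is restored in Proposition \ref{prop:main}. The optimal multiplier is also written there as a consensus vector. We do not impose this, since it would force $\nabla f(\bx^\star)=0$.

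\subsection{When an exponential rate fails}\label{app:fails}
Let $\sigma=0$. Convexity alone does not give a positive rate. Take Euclidean mirror maps, $d=1$, and identical convex $f_i$ with bounded second derivative that equal $x^4$ near the origin. Start from $\bl_0=0$ and a small nonzero consensus vector. Every node then follows $\dot x=-4x^3$, so $V=N(\frac c2x^2+x^4)$ decays like $1/t$.

Nor is there a uniform rate when $\bx_t$ is confined to a bounded set, as it is for the entropy on the simplex. In that case $\bmu_t$, and hence $\bl_t$, moves at bounded speed. Start from $\bx_0=\bx^\star$ with $\|\bl_0-\bl^\star\|_\Lambda=R$ large, so that $V_0=cD_\Psi(\bl^\star,\bl_0)\ge c\mu_\Psi R^2/2$. On a fixed interval $[0,T]$ we have $\dot V_\Psi=\inp{v}{\cL u}=O(R)$, $V_L\ge\inp{v}{\cL u}$ and $V_\Phi\ge0$. Therefore $V_T\ge V_0-O(R)$. For any fixed $r,T>0$ this contradicts $V_T\le e^{-rT}V_0$ once $R$ is large enough.

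\end{document}
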